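\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\DeclareMathOperator{\Vol}{Vol}

\title{One Attack is Enough: The Role of Rescaling in the Necessity of Data Concentration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A classifier can resist adversarial perturbations only if the data has some structure. Pal, Sulam and Vidal made this precise by showing that robustness forces a class conditional to place most of its mass on a set exponentially smaller than its decision region. Their proof rests on the Brunn--Minkowski inequality. Is such a tool needed? This note proves their theorem, with the same hypotheses and constants, by testing the classifier against the single attack $x\mapsto e^{\epsilon}x$. The proof takes a few lines, and its only input about volume is that scaling a subset of $\R^n$ by $t$ multiplies its volume by $t^n$. It applies unchanged to every norm, and it gives a sharp refinement for data in a smaller ball.
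\end{abstract}

\section{Introduction, Motivation and Contributions}

High-dimensional geometry is a common explanation for adversarial examples. Isoperimetric inequalities place most of the volume of a decision region near its boundary, so data that is spread out is easy to attack \cite{gilmer,shafahi}. Pal, Sulam and Vidal \cite{psv} turned this reasoning into a necessary condition on the data. Their main theorem \cite[Theorem 2.1]{psv} says that if a classifier on the unit ball of $\R^n$ withstands perturbations of size $\epsilon$, then some class has most of its mass on a set whose volume is at most $e^{-n\epsilon}$ times that of its decision region.

Their proof studies the points that survive \emph{every} attack. A case analysis identifies these points, up to a set carrying no data, with an erosion of the decision region. The Brunn--Minkowski inequality for non-convex sets then bounds the volume of the erosion.

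However, the theorem only asks for some small set of large mass. One may therefore use the points that survive \emph{one} fixed attack, and choose the attack so that their volume is known in advance. If the attack is a dilation, the surviving points form a scaled copy of the decision region, and there is no volume left to estimate.

The note is organized as follows.
\begin{enumerate}
\item Section \ref{sec:nec} contains the main contribution: a complete proof of \cite[Theorem 2.1]{psv} without erosions, case analysis or any isoperimetric inequality.
\item Section \ref{sec:sharp} shows that the same attack improves the factor $e^{-n\epsilon}$ to $(c/(c+\epsilon))^n$ for a class within radius $c$ of the origin, in any norm, and gives an example attaining this factor.
\item Section \ref{sec:suff} records, for completeness, a short proof of the companion sufficient condition \cite[Theorem 3.1]{psv}. The idea of that proof is not new.
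\end{enumerate}

\section{Robustness to Rescaling Implies Concentration}\label{sec:nec}

The setting is that of \cite[Section 2]{psv}. Write $\|\cdot\|$ for the Euclidean norm on $\R^n$, $B(x,r)$ for the closed ball, and $\Vol$ for Lebesgue measure. Let $\cX=B(0,1)$ and $\cY=\{1,\dots,K\}$. The data distribution $p$ on $\cX\times\cY$ has class probabilities $\pi_k>0$ and class conditionals $q_k$. The classes are \emph{balanced} if every $\pi_k$ equals $1/K$.

Fix an attack budget $\epsilon\ge0$. The standing assumption of \cite{psv} is that perturbing a data point by at most $\epsilon$ keeps it in $\cX$. Equivalently,\footnote{The numerical version in \cite[Appendix A]{psv}, with $\|x\|\le0.1$ and $\epsilon\le0.1$, is a special case.}
\begin{equation}\label{eq:margin}
\|x\|\le 1-\epsilon\qquad\text{for $p$-almost every }(x,y).
\end{equation}

\begin{definition}[Robust Classifier \cite{psv}]
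A classifier $f\colon\cX\to\cY$ is $(\epsilon,\delta)$-robust if\footnote{Classifiers are taken to be Borel, and $R$ is read as an outer probability, which equals the ordinary probability whenever that is defined. Appendix \ref{app:meas} removes the Borel assumption.}
\[
R(f,\epsilon):=\Pr_{(x,y)\sim p}\big(f(\bar x)\ne y\text{ for some }\bar x\in B(x,\epsilon)\cap\cX\big)\le\delta .
\]
\end{definition}

\begin{definition}[Concentrated Distribution \cite{psv}]
A distribution $q$ on $\cX$ is $(C,\epsilon,\delta)$-concentrated if some $S\subseteq\cX$ satisfies $q(S)\ge1-\delta$ and $\Vol(S)\le Ce^{-n\epsilon}$.
\end{definition}

\begin{theorem}[{\cite[Theorem 2.1]{psv}}]\label{th:main}
Let $f$ be $(\epsilon,\delta)$-robust for $p$, with decision regions $A_k=f^{-1}(k)$. Then there is a class $\bar k$ for which $q_{\bar k}$ is $(\Vol(A_{\bar k}),\epsilon,\delta)$-concentrated. If the classes are balanced, then every $q_k$ is $(C_{\max},\epsilon,K\delta)$-concentrated, where $C_{\max}=\max_j\Vol(A_j)$.
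\end{theorem}

\begin{proof}
Put $S_k=e^{-\epsilon}A_k\subseteq\cX$, so that $\Vol(S_k)=\Vol(A_k)\,e^{-n\epsilon}\le C_{\max}\,e^{-n\epsilon}$. Since $e^{\epsilon}(1-\epsilon)\le1$, every $x$ with $\|x\|\le1-\epsilon$ satisfies
\begin{equation}\label{eq:attack}
\|e^{\epsilon}x\|\le1
\qquad\text{and}\qquad
\|e^{\epsilon}x-x\|\le(e^{\epsilon}-1)(1-\epsilon)\le\epsilon .
\end{equation}
By \eqref{eq:margin}, replacing $x$ with $e^{\epsilon}x$ is thus almost surely an allowed attack. It succeeds on a point of class $k$ exactly when $x\notin S_k$. Hence
\begin{equation}\label{eq:avg}
\sum_k\pi_k\big(1-q_k(S_k)\big)=\Pr\big(f(e^{\epsilon}x)\ne y\big)\le R(f,\epsilon)\le\delta .
\end{equation}
The left side is a weighted average of the nonnegative numbers $1-q_k(S_k)$. So one of them is at most $\delta$, and if all weights are $1/K$, each of them is at most $K\delta$.
\end{proof}

\noindent\textbf{Discussion on Theorem \ref{th:main}.} The proof above is complete, and nothing later in the note is needed for it. Four comments relate it to the original.
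\begin{itemize}
\item \emph{What is removed.} The proof in \cite{psv} introduces the erosion $A^{-\epsilon}=\{x: B(x,\epsilon)\subseteq A\}$ and relates it to the robust risk through four cases. It then applies Brunn--Minkowski to $A^{-\epsilon}+B(0,\epsilon)$ and compares $\Vol(A)$ with $\Vol(\cX)$. Line \eqref{eq:attack} and the scaling rule for volume replace all of these steps. The averaging over classes and the bound $1-\epsilon\le e^{-\epsilon}$ are common to both proofs.

\item \emph{Less robustness suffices.} The proof uses only that $f$ has error at most $\delta$ on the rescaled data $(e^{\epsilon}x,y)$. This attack depends on neither the classifier nor the label. For images it is a uniform increase in brightness.

\item \emph{The original set is covered too.} Let $A\subseteq\cX$ and $\epsilon<1$. Any $x\in A^{-\epsilon}$ has $\|x\|\le1-\epsilon$, so $x/(1-\epsilon)\in B(x,\epsilon)\subseteq A$. Therefore
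\begin{equation}\label{eq:incl}
A^{-\epsilon}\subseteq(1-\epsilon)A .
\end{equation}
The estimate $\Vol(A^{-\epsilon})\le(1-\epsilon)^n\Vol(A)$, for which \cite{psv} invokes Brunn--Minkowski, thus follows from an inclusion of sets. The region $A$ need not be convex or contain the origin.

\item \emph{Assumption \eqref{eq:margin} cannot be dropped.} Let $\epsilon>0$ and $0<\delta<1$, let every $q_k$ be uniform on $\cX$, and let $\pi_1=1-\delta$. The constant classifier $1$ is $(\epsilon,\delta)$-robust. Yet a set of mass $1-\delta$ has volume $(1-\delta)\Vol(\cX)$, which exceeds $e^{-n\epsilon}\Vol(\cX)$ for large $n$.
\end{itemize}

The dilation factor $e^\epsilon$ was chosen to match the definition of concentration. The next section uses the largest factor that the budget allows.

\section{Smaller Support Implies Sharper Concentration}\label{sec:sharp}

A dilation moves points near the origin by less, so such points can be dilated further. In this section $\|\cdot\|$ is an arbitrary norm on $\R^n$, and $\cX$, the balls and the robust risk all refer to that norm.

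\begin{theorem}\label{th:sharp}
Suppose that $q_k(B(0,c_k))=1$ for each $k$, where $0<c_k\le1-\epsilon$. For any classifier $f$ with decision regions $A_k$, the sets $S_k=\frac{c_k}{c_k+\epsilon}A_k\subseteq\cX$ satisfy
\[
\Vol(S_k)=\Big(\frac{c_k}{c_k+\epsilon}\Big)^{n}\Vol(A_k)
\qquad\text{and}\qquad
\sum_k\pi_k\big(1-q_k(S_k)\big)\le R(f,\epsilon).
\]
\end{theorem}

The proof is in Appendix \ref{app:sharp}. For $c_k=1-\epsilon$ the factor is $(1-\epsilon)^n$. For the radius $c_k=0.1$ used in \cite[Appendix A]{psv}, it is $(1+10\epsilon)^{-n}$. The following example shows that the factor can be attained.

\begin{example}\label{ex:sharp}
Let $c,\epsilon>0$ with $c+3\epsilon<1$. Take two balanced classes, with $q_1$ uniform on $B(0,c)$ and $q_2$ uniform on $\{x:c+2\epsilon<\|x\|\le1-\epsilon\}$. Let $f$ equal $1$ on $B(0,c+\epsilon)$ and $2$ elsewhere. Then $R(f,\epsilon)=0$, and every $S$ with $q_1(S)=1$ has
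\[
\Vol(S)\ge\Big(\frac{c}{c+\epsilon}\Big)^n\Vol(A_1).
\]
Consequently, there is no constant $a>1$ for which the balanced part of Theorem \ref{th:main} holds with $e^{-an\epsilon}$ in place of $e^{-n\epsilon}$. Appendix \ref{app:ex} verifies these claims.
\end{example}

\section{Separation Implies Robustness}\label{sec:suff}

Small volume does not prevent classes from overlapping, so the sufficient condition of \cite{psv} asks for separation. Return to the Euclidean norm, and write $T^{+r}=T+B(0,r)$.

\begin{definition}[Strongly Concentrated Distribution \cite{psv}]\label{def:strong}
The distribution $p$ is $(\epsilon,\delta,\gamma)$-strongly-concentrated if there are sets $T_1,\dots,T_K\subseteq\cX$ with $q_k(T_k)\ge1-\delta$ and $q_k\big(\bigcup_{j\ne k}T_j^{+2\epsilon}\big)\le\gamma$ for every $k$.
\end{definition}

\begin{theorem}[{\cite[Theorem 3.1]{psv}}]\label{th:suff}
Every $(\epsilon,\delta,\gamma)$-strongly-concentrated distribution has an $(\epsilon,\delta+\gamma)$-robust classifier.
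\end{theorem}

Erosions are unnecessary here as well. Appendix \ref{app:suff} proves the theorem with one use of the triangle inequality, following the arguments of Yang et al.\ \cite{yang} for separated supports and Chu \cite{chu} for empirical distributions.

The last appendix of \cite{psv} suggests that the radius $2\epsilon$ in Definition \ref{def:strong} might be reduced to $\epsilon$. The standard two-point example rules this out.

\begin{example}
Let $0<\epsilon\le0.1$, and let two balanced classes be point masses at $\epsilon u$ and $-\epsilon u$ for a unit vector $u$. If $2\epsilon$ is replaced by any smaller radius, the two singletons satisfy Definition \ref{def:strong} with $\delta=\gamma=0$. The adversary can move both points to the origin, so every classifier has $R(f,\epsilon)\ge1/2$.
\end{example}

\section{Discussion and Related Work}

The closest work is \cite{psv}, which is the source of the definitions, the statements of Theorems \ref{th:main} and \ref{th:suff}, and the averaging over classes. It also remarks that its reasoning extends to $\ell_p$ norms. The same authors later proved an analogue of Theorem \ref{th:main} for sparse attacks using Talagrand's inequality, and extended Theorem \ref{th:suff} to general distances \cite{pvs}. A dilation can change every coordinate, so the present argument does not cover sparse attacks.

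More recent work specializes these conditions to Gaussian mixtures \cite{emm} and tests concentration on image datasets \cite{malek}. Chu \cite{chu} characterizes robustness on empirical distributions by a covering condition that involves no volume bound. I know of no earlier proof of Theorem \ref{th:main} other than the one in \cite{psv}.

The scaling idea itself is classical. The identity $\Vol((1-\epsilon)A)=(1-\epsilon)^n\Vol(A)$ is the textbook explanation of why high-dimensional volume lies near the surface \cite[Chapter 2]{bhk}, and \eqref{eq:incl} is a precise form of that explanation for subsets of the unit ball. The infinitesimal version is also well known. For a smooth domain $A\subseteq\cX$, the divergence theorem applied to the field $x$ shows that $n\Vol(A)$ is at most the surface area of $A$. The contribution here is to treat the dilation as an attack, so that the scaled decision regions are themselves the sets the theorem asks for, with exactly its constants.

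Brunn--Minkowski \cite{gardner} does give more than scaling for small decision regions. It yields $\Vol(A^{-\epsilon})^{1/n}\le\Vol(A)^{1/n}-\epsilon\Vol(\cX)^{1/n}$ when the erosion is nonempty. The proof in \cite{psv} discards this extra strength at once, and it is no part of Theorem \ref{th:main}. The polyhedral certificates of \cite[Section 4]{psv} are a separate result and are not treated here.

\section{Conclusion and Future Work}

The necessity of concentration follows from accuracy under one fixed rescaling of the input. More generally, any injective attack that expands volume by a known factor gives a bound of the same kind. It remains to be seen whether other explicit attacks give equally short proofs on the sphere or for sparse perturbations, where dilations are unavailable.

\appendix

\section{Proof of Theorem \ref{th:sharp}}\label{app:sharp}

The volume formula is the scaling rule. Put $t_k=1+\epsilon/c_k$, so that $S_k=t_k^{-1}A_k$. If $\|x\|\le c_k$, then $\|t_kx\|\le c_k+\epsilon\le1$ and $\|t_kx-x\|\le\epsilon$. Thus $x\mapsto t_kx$ is almost surely an allowed attack on class $k$, and it succeeds exactly when $x\notin S_k$. Therefore
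\[
\sum_k\pi_k\big(1-q_k(S_k)\big)=\Pr\big(f(t_yx)\ne y\big)\le R(f,\epsilon),
\]
as claimed. \qed

\section{Proofs for Example \ref{ex:sharp}}\label{app:ex}

A perturbed point of class $1$ has norm at most $c+\epsilon$, and a perturbed point of class $2$ has norm greater than $c+\epsilon$. Hence $R(f,\epsilon)=0$. If $q_1(S)=1$, then $\Vol(S)\ge c^n\Vol(\cX)$, whereas $\Vol(A_1)=(c+\epsilon)^n\Vol(\cX)$. This gives the stated bound.

For the last claim, fix $n$ and $a>1$, and take $c=1-4\epsilon$. For small $\epsilon>0$ we have $(1-3\epsilon)^n>1/2$, so $C_{\max}=\Vol(A_1)$. For small $\epsilon$ we also have
\[
\frac{c}{c+\epsilon}=1-\frac{\epsilon}{1-3\epsilon}>e^{-a\epsilon}.
\]
So every $S$ with $q_1(S)=1$ has $\Vol(S)>C_{\max}\,e^{-an\epsilon}$, although $f$ is $(\epsilon,0)$-robust. \qed

\section{Proof of Theorem \ref{th:suff}}\label{app:suff}

By inner regularity, replace each $T_k$ with a $\sigma$-compact subset of the same $q_k$-mass. This preserves the hypotheses and makes all expansions Borel. Let $f(z)$ be the least $k$ with $z\in T_k^{+\epsilon}$, and let $f(z)=1$ if there is no such $k$.

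Put $G_k=T_k\setminus\bigcup_{j\ne k}T_j^{+2\epsilon}$, so that $q_k(G_k)\ge1-\delta-\gamma$. Let $x\in G_k$ and $z\in B(x,\epsilon)\cap\cX$. Then $z\in T_k^{+\epsilon}$. For $j\ne k$ we have $z\notin T_j^{+\epsilon}$, since otherwise $x\in T_j^{+2\epsilon}$. So $f(z)=k$, and
\[
R(f,\epsilon)\le\sum_k\pi_k\big(1-q_k(G_k)\big)\le\delta+\gamma,
\]
as claimed. \qed

\section{Discussion on Measurability}\label{app:meas}

For Borel $f$, the sets $S_k$ and the event $\{f(e^\epsilon x)\ne y\}$ in \eqref{eq:avg} are Borel. Theorem \ref{th:main} also holds for arbitrary $f$, with $\Vol(A_k)$ read as an outer measure.

To see this, choose a Borel set $E\subseteq\cX\times\cY$ that contains the event defining $R(f,\epsilon)$ and has $p(E)=R(f,\epsilon)$. The sets
\[
S_k'=\{x:\|x\|\le1-\epsilon,\ (x,k)\notin E\}
\]
are Borel. By \eqref{eq:attack}, $S_k'\subseteq e^{-\epsilon}A_k$. By \eqref{eq:margin}, $\sum_k\pi_k(1-q_k(S_k'))=p(E)\le\delta$. The proof then ends as before, with $S_k'$ in place of $S_k$.

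\end{document}
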